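\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A Short Proof of Path Dependence\\ under Adaptive AI Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Vishnoi model a learner's skill and reliance on AI by a planar ODE. Their main theorem says that the stable manifold of its saddle is a monotone differentiable graph, that learners starting below it attain full skill, and that learners starting above it lose their skill. We give a short, self-contained proof. We obtain the whole graph from one scalar equation, and then show that the vertical gap to the graph, measured in log-odds, never shrinks. The long-run behavior of every trajectory follows in a few lines. The proof does not use the stable manifold theorem, Poincar\'e--Bendixson theory, Dulac's criterion, the theory of monotone flows, or a local analysis of the attractors. It also covers two variants of the model whose basin structure was previously supported by simulation.
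\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who hands tasks to an AI system gets less practice, and a learner with less practice has more reason to hand over tasks. Huang and Vishnoi~\cite{HV} describe this feedback by two differential equations, one for skill and one for delegation. Their main theorem \cite[Theorem~3.2]{HV} shows that a single monotone curve decides the learner's fate.

Their proof starts from the local stable manifold of the saddle. It continues the manifold using Dulac's criterion and the Poincar\'e--Bendixson theorem, and identifies it with the boundary of each basin, using the local stability of two non-hyperbolic equilibria. Kamke's comparison theorem then shows that this boundary is a monotone graph, and a last argument excludes vertical tangents. Much of the work thus goes into showing that several differently defined sets are the same curve. This suggests a question: \emph{can one construct the curve as a graph from the start, and read off the dynamics from the distance to it?}

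\paragraph{Related work.}
The only earlier proof of the theorem that we know is the one in~\cite{HV}. The system is competitive, and such systems have a general theory~\cite{Smith}. The closest analogue of the theorem is due to Fassoni and Braga~\cite{FB}, for the bistable Lotka--Volterra model. They combine the stable manifold of the saddle with Dulac's criterion, the Poincar\'e--Bendixson theorem and backward invariant rectangles, and they also derive an integral equation for the separatrix. For genetic switches, Guilberteau, Pouchol and Pouradier Duteil~\cite{GPP} and Sontag~\cite{Sontag} obtain related basin decompositions from the comparison and convergence theorems for competitive systems.

The devices used below are classical. Describing a saddle path by a scalar equation is called time elimination in economics~\cite{MS}, and singular equations of this kind are a standard tool for travelling waves~\cite{Gilding,EGS}. Our existence step is the usual compactness argument of Peano and Carath\'eodory. Playing a $\limsup$ against a $\liminf$ is familiar from difference equations~\cite{KL}. Log-odds are standard coordinates for replicator dynamics~\cite{HS}, and tracking the vertical distance to an invariant graph is standard in invariant manifold theory. What we add is a way of arranging these devices so that they work on the whole square at once.

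\paragraph{Our contributions.}
\begin{itemize}
\item We prove the basin theorem in full, on the closed square, with a strictly positive and continuous slope for the curve (Theorem~\ref{thm:basin}). Beyond calculus, we use only the basic existence and uniqueness theory for Lipschitz ODEs, the Arzel\`a--Ascoli theorem and dominated convergence.
\item We recover the classification of equilibria (Theorem~\ref{thm:eq}). Attraction to the two degenerate corners is now a consequence of the basin theorem instead of an input to it.
\item We show that the same proof applies to power losses and to skill-dependent AI performance (Corollary~\ref{cor:variants}).
\end{itemize}

\section{Model}\label{sec:model}

\paragraph{Dynamics.}
The state consists of a skill $\theta\in[0,1]$ and a delegation level $p\in[0,1]$. The parameters are the AI skill $a\in(0,1)$, written $\theta_a$ in~\cite{HV}, and two rates $\kappa,\Delta>0$. The system is
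\begin{equation}\label{eq:ode}
\dot\theta=\theta(1-\theta)\bigl((1-p)(1-\theta)-\Delta p\theta\bigr),
\qquad
\dot p=\kappa p(1-p)\bigl((1-\theta)^2-(1-a)^2\bigr).
\end{equation}
The vector field is smooth and tangent to the edges of the square. By uniqueness of solutions, each edge and the open square are invariant, and solutions exist for all time.

\paragraph{A factored form.}
Let $D(\theta)=1-\theta+\Delta\theta$, and put
\[
m(\theta)=\theta(1-\theta)D(\theta),\qquad
n(\theta)=\frac{1-\theta}{D(\theta)},\qquad
b(\theta)=\kappa(2-a-\theta).
\]
Then \eqref{eq:ode} reads
\begin{equation}\label{eq:form}
\dot\theta=m(\theta)\bigl(n(\theta)-p\bigr),
\qquad
\dot p=p(1-p)\,b(\theta)\,(a-\theta).
\end{equation}
So $n(\theta)$ is the delegation level at which skill $\theta$ is just maintained. Write $p^\dagger=n(a)$. The coefficients have the following two properties.
\begin{itemize}
\item[(P1)] The functions $b(\theta)$ and $m(\theta)/(\theta(1-\theta))$ are continuous and positive on $[0,1]$.
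\item[(P2)] The function $n$ is continuous and strictly decreasing from $n(0)=1$ to $n(1)=0$. On $(0,1)$ we have $n(\theta)=p^\dagger-r(\theta)(\theta-a)$ with $r$ continuous and positive.
\end{itemize}
Indeed, $n'=-\Delta/D^2$ and $r(\theta)=\Delta/(D(a)D(\theta))$.

\paragraph{Log-odds.}
Let $\lambda(p)=\log\frac{p}{1-p}$, with inverse $\sigma(x)=1/(1+e^{-x})$. For $0<p<1$, the second equation in \eqref{eq:form} becomes
\begin{equation}\label{eq:logit}
\frac{d}{dt}\lambda(p)=b(\theta)(a-\theta).
\end{equation}

\section{Theoretical results}\label{sec:results}

The two statements below are Theorems~3.1 and~3.2 of~\cite{HV}, the second in slightly stronger form. We start with the equilibria.

\begin{theorem}[\bf Equilibria]\label{thm:eq}
The equilibria of \eqref{eq:ode} in $[0,1]^2$ are the four corners and $(a,p^\dagger)$. The point $(a,p^\dagger)$ is a hyperbolic saddle, and $(0,0)$ and $(1,1)$ are repelling. The corners $(0,1)$ and $(1,0)$ are non-hyperbolic, and asymptotically stable relative to the square.
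\end{theorem}

\noindent
As usual, the stable manifold of the saddle is the set of initial states whose trajectories converge to it. The main theorem describes this set and both basins.

\begin{theorem}[\bf Basin partition]\label{thm:basin}
There is a continuous function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, of class $C^1$ with $\psi'>0$ on $(0,1)$, such that the trajectory of \eqref{eq:ode} from $(\theta_0,p_0)\in[0,1]^2$ satisfies
\[
\lim_{t\to\infty}(\theta(t),p(t))=
\begin{cases}
(0,1)&\text{if }p_0>\psi(\theta_0),\\
(a,p^\dagger)&\text{if }p_0=\psi(\theta_0)\text{ and }0<\theta_0<1,\\
(1,0)&\text{if }p_0<\psi(\theta_0).
\end{cases}
\]
In particular, the graph of $\psi$ over $(0,1)$ is exactly the stable manifold of the saddle.
\end{theorem}

\noindent
The only states not listed are the endpoints $(0,0)$ and $(1,1)$ of the graph, which are equilibria.

\subsection{Overview of the proofs}

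\paragraph{Proof overview of Theorem~\ref{thm:basin}.}
Write the unknown curve as $\psi=\sigma\circ\varphi$. Its invariance amounts to the equation $m(\psi-n)\varphi'=b\cdot(\theta-a)$, which degenerates at the saddle. Dividing by $\theta-a$ turns it into
\[
\varphi'=\frac{b}{m\,(r+S)},
\qquad\text{where}\quad
S(\theta)=\frac{\psi(\theta)-p^\dagger}{\theta-a}.
\]
For an increasing curve we have $S\ge0$, so the right side lies between $0$ and the fixed function $b/(mr)$. This gives a solution on all of $(0,1)$, and the mean value theorem gives its slope at $a$.

The gap $z=\lambda(p)-\varphi(\theta)$ then satisfies $\dot z=\gamma(t)z$ with $\gamma>0$. A learner who starts above the curve therefore stays a definite distance above it. This pushes $\theta$ below $a$, which drives $p$ to $1$, which drives $\theta$ to $0$.

\section{Alternative specifications and robustness}\label{sec:variants}

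The proof of Theorem~\ref{thm:basin} uses only that the vector field is $C^1$ and has the form \eqref{eq:form}, with (P1) and (P2). It therefore covers two variants from \cite[Appendix~A]{HV}, where the nullclines are computed and the global picture is supported by simulation.

\paragraph{Power loss.}
For the loss $(1-\theta)^k$ with real $k>1$, the system is
\[
\dot\theta=\theta(1-\theta)\bigl((1-p)(1-\theta)^{k-1}-\Delta p\theta^{k-1}\bigr),
\qquad
\dot p=\kappa p(1-p)\bigl((1-\theta)^k-(1-a)^k\bigr).
\]
Take $D=(1-\theta)^{k-1}+\Delta\theta^{k-1}$, $m=\theta(1-\theta)D$ and $n=(1-\theta)^{k-1}/D$. Since $n'<0$ on $(0,1)$, (P2) holds. The function $b=\kappa\bigl((1-\theta)^k-(1-a)^k\bigr)/(a-\theta)$ extends continuously to $a$ and is positive on $[0,1]$, so (P1) holds.

\paragraph{Skill-dependent AI performance.}
Here the AI loss $(1-a)^2$ in \eqref{eq:ode} is replaced by $(1-w\theta-(1-w)a)^2$, with $0\le w<1$. Only $b$ changes. It becomes
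\[
b=\kappa(1-w)\bigl(2-(1+w)\theta-(1-w)a\bigr)\ \ge\ \kappa(1-w)^2(1-a)>0 .
\]

\begin{corollary}[\bf Basin partition for the variants]\label{cor:variants}
Theorem~\ref{thm:basin} holds for both systems above, with $p^\dagger=n(a)$.
\end{corollary}

\section{Proofs from Section~\ref{sec:results}}\label{sec:proofs}

The proof of the main theorem occupies Sections~\ref{sec:main}--\ref{sec:barrier}. It does not use Theorem~\ref{thm:eq}.

\subsection{Proof of Theorem~\ref{thm:eq}: equilibria}

\begin{proof}
The list of equilibria is immediate from \eqref{eq:form}. At $(a,p^\dagger)$ the Jacobian has determinant $-m(a)b(a)p^\dagger(1-p^\dagger)<0$, so this point is a hyperbolic saddle. At the corners the Jacobian is diagonal, with entries
\[
\begin{array}{llll}
(0,0): & 1,\ \ \kappa a(2-a); \qquad & (1,1): & \Delta,\ \ \kappa(1-a)^2;\\[2pt]
(0,1): & 0,\ \ -\kappa a(2-a); \qquad & (1,0): & 0,\ \ -\kappa(1-a)^2.
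\end{array}
\]
So the first two corners repel and the last two are non-hyperbolic.

For $0<c<a$, the box $[0,c)\times(n(c),1]$ is forward invariant: $p$ is nondecreasing in it, and $\dot\theta<0$ when $\theta=c$ and $p>n(c)$. These boxes shrink to $(0,1)$ as $c\to0$, so this corner is stable. The boxes $(c,1]\times[0,n(c))$ with $a<c<1$ do the same for $(1,0)$. Both corners attract a neighborhood by Theorem~\ref{thm:basin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:basin}: the basin partition}\label{sec:main}

We need two lemmas, proved in the next two subsections. The first supplies the curve.

\begin{lemma}[\bf An increasing invariant curve]\label{lem:curve}
There is a $C^1$ bijection $\varphi:(0,1)\to\mathbb R$ with $\varphi'>0$ such that $\psi=\sigma\circ\varphi$ satisfies $\psi(a)=p^\dagger$ and
\begin{equation}\label{eq:orbit}
m(\theta)\bigl(\psi(\theta)-n(\theta)\bigr)\varphi'(\theta)=b(\theta)(\theta-a)
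\qquad\text{for all }\theta\in(0,1).
\end{equation}
\end{lemma}

\noindent
The second concerns the skill equation alone.

\begin{lemma}[\bf Skill barrier]\label{lem:barrier}
Let $\theta_0,c\in(0,1)$.
\begin{itemize}
\item[(i)] If, for all large $t$, $\theta(t)\ge c$ implies $p(t)\ge n(c)$, then $\limsup_{t\to\infty}\theta(t)\le c$.
\item[(ii)] If, for all large $t$, $\theta(t)\le c$ implies $p(t)\le n(c)$, then $\liminf_{t\to\infty}\theta(t)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Take $\varphi$ and $\psi$ from Lemma~\ref{lem:curve}. Then $\psi$ is $C^1$ with $\psi'>0$, and it extends continuously by $\psi(0)=0$ and $\psi(1)=1$. It remains to find the limit of each trajectory. Suppose first that $(\theta_0,p_0)\in(0,1)^2$.

\paragraph{The gap never shrinks.}
Let $z(t)=\lambda(p(t))-\varphi(\theta(t))$. By \eqref{eq:form}, \eqref{eq:logit} and \eqref{eq:orbit},
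\[
\dot z=b(\theta)(a-\theta)-m(\theta)\varphi'(\theta)\bigl(n(\theta)-p\bigr)
=m(\theta)\varphi'(\theta)\bigl(p-\psi(\theta)\bigr).
\]
Since $p-\psi(\theta)=z\int_0^1\sigma'(\varphi(\theta)+uz)\,du$, we have $\dot z=\gamma(t)z$ with $\gamma$ continuous and positive. Hence $z$ keeps its sign, zero included, and $|z|$ is nondecreasing.

\paragraph{On the curve.}
If $z(0)=0$, then $p=\psi(\theta)$ for all $t$. As $\psi$ is increasing and $\psi(a)=n(a)$, both parts of Lemma~\ref{lem:barrier} apply with $c=a$. So $\theta\to a$ and $p\to p^\dagger$.

\paragraph{Above the curve.}
Let $z(0)>0$. Since $\varphi(a)=\lambda(n(a))$, continuity gives $c\in(0,a)$ with $\varphi(c)+z(0)\ge\lambda(n(c))$. Whenever $\theta\ge c$, we have
\[
\lambda(p)=\varphi(\theta)+z\ge\varphi(c)+z(0)\ge\lambda(n(c)).
\]
Lemma~\ref{lem:barrier}(i) gives $\limsup\theta\le c<a$. The right side of \eqref{eq:logit} is therefore eventually bounded below by a positive constant, so $p\to1$. Now Lemma~\ref{lem:barrier}(i) applies with every $c\in(0,1)$, so $\theta\to0$.

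\paragraph{Below the curve.}
If $z(0)<0$, choose $c\in(a,1)$ with $\varphi(c)+z(0)\le\lambda(n(c))$. The same steps with Lemma~\ref{lem:barrier}(ii) give $\liminf\theta\ge c>a$, then $p\to0$, then $\theta\to1$.

\paragraph{The edges.}
Away from the corners, \eqref{eq:form} gives $\dot p>0$ on the edge $\theta=0$ and $\dot\theta<0$ on the edge $p=1$. So these two edges, which lie above the curve, flow to $(0,1)$. Likewise the edges $\theta=1$ and $p=0$, which lie below it, flow to $(1,0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}: an increasing invariant curve}

\begin{proof}
We construct the curve, show that it has a slope at $a$, and find its limits at $0$ and $1$.

\paragraph{Existence.}
For $\varepsilon>0$, consider the scalar initial value problem
\[
\varphi_\varepsilon'(\theta)
=\frac{b(\theta)}{m(\theta)}
\left(r(\theta)+\frac{|\sigma(\varphi_\varepsilon(\theta))-p^\dagger|}{|\theta-a|+\varepsilon}\right)^{-1},
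\qquad
\varphi_\varepsilon(a)=\lambda(p^\dagger).
\]
The right side is continuous, locally Lipschitz in the unknown, and lies between $0$ and $b/(mr)$. Hence the solutions exist on all of $(0,1)$, increase, and are uniformly Lipschitz on each compact subinterval. By the Arzel\`a--Ascoli theorem, along some sequence $\varepsilon\to0$ they converge locally uniformly to a nondecreasing, locally Lipschitz function $\varphi$. Put $\psi=\sigma\circ\varphi$, so that $\psi(a)=p^\dagger$. Dominated convergence gives
\begin{equation}\label{eq:integral}
\varphi(\theta)=\lambda(p^\dagger)+\int_a^\theta\frac{b}{m\,(r+S)},
\qquad\text{where}\quad
S(\theta)=\frac{\psi(\theta)-p^\dagger}{\theta-a}\ge0\quad(\theta\ne a).
\end{equation}

\paragraph{The slope at the saddle.}
Let $s_-\le s_+$ be the $\liminf$ and $\limsup$ of $S(\theta)$ as $\theta\to a$, from both sides together. They are finite because $\psi$ is locally Lipschitz. Away from $a$, \eqref{eq:integral} gives $\psi'=C/(r+S)$, where $C=\psi(1-\psi)b/m$ is continuous on $(0,1)$. By the mean value theorem,
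\[
S(\theta)=\frac{C(\xi)}{r(\xi)+S(\xi)}
\qquad\text{for some $\xi$ strictly between $a$ and $\theta$.}
\]
Taking the $\limsup$ and the $\liminf$ as $\theta\to a$ yields
\[
s_+\bigl(r(a)+s_-\bigr)\le C(a)\le s_-\bigl(r(a)+s_+\bigr).
\]
The products $s_+s_-$ cancel and $r(a)>0$, so $s_+=s_-$. Thus $S$ extends continuously to $a$. The integrand in \eqref{eq:integral} is then continuous and positive on $(0,1)$, so $\varphi$ is $C^1$ with $\varphi'>0$. Equation \eqref{eq:orbit} follows from $\psi-n=(\theta-a)(r+S)$.

\paragraph{The endpoints.}
Since $|\psi-n|\le1$, \eqref{eq:orbit} gives $\varphi'\ge b\,|\theta-a|/m$. By (P1), near $0$ and near $1$ this is at least a positive multiple of $1/(\theta(1-\theta))$, which is integrable at neither end. So $\varphi$ maps $(0,1)$ onto $\mathbb R$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}: skill barrier}\label{sec:barrier}

\begin{proof}
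In case (i), from some time $T$ on we have $\dot\theta\le m(\theta)(n(\theta)-n(c))<0$ whenever $\theta>c$. Fix $c'\in(c,1)$. After time $T$, the skill never exceeds $M=\max\{c',\theta(T)\}<1$, and $\dot\theta$ is bounded above by a negative constant while $\theta\in[c',M]$. So $\theta$ falls below $c'$ in finite time and stays there. Now let $c'\downarrow c$. Case (ii) is symmetric.
\end{proof}

\section{Conclusion, limitations, and future work}

The basin theorem of~\cite{HV} rests on two facts. The separatrix solves a scalar equation whose right side has an a priori bound, and the log-odds gap to the separatrix never shrinks. Convergence of every trajectory and the identification of the stable manifold both follow from these.

The argument uses that skill is a scalar and that the log-odds drift of $p$ does not depend on $p$. It does not cover the loss exponent $k=1$, where $n$ is constant and (P2) fails. We have not revisited the results of~\cite{HV} on parameter dependence or on performance over time. It would be interesting to know whether a similar gap function exists in their multiple-skill model, where the basin boundary is expected to be a surface.

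\begin{thebibliography}{99}

\bibitem{EGS}
R.~Engui\c{c}a, A.~Gavioli, and L.~Sanchez.
A class of singular first order differential equations with applications in reaction-diffusion.
\emph{Discrete Contin. Dyn. Syst.}, 33(1):173--191, 2013.

\bibitem{FB}
A.~C. Fassoni and D.~C. Braga.
Resilience analysis for competing populations.
arXiv:1903.06291, 2019.

\bibitem{Gilding}
B.~H. Gilding.
A singular nonlinear Volterra integral equation.
\emph{J. Integral Equations Appl.}, 5(4), 1993.

\bibitem{GPP}
J.~Guilberteau, C.~Pouchol, and N.~Pouradier Duteil.
Monostability and bistability of biological switches.
arXiv:2104.04227, 2021.

\bibitem{HS}
J.~Hofbauer and K.~Sigmund.
\emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

\bibitem{HV}
L.~Huang and N.~K. Vishnoi.
Path dependence under adaptive AI delegation.
arXiv:2603.02950, 2026.

\bibitem{KL}
M.~R.~S. Kulenovi\'c and G.~Ladas.
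\emph{Dynamics of Second Order Rational Difference Equations}.
Chapman \& Hall/CRC, 2002.

\bibitem{MS}
C.~B. Mulligan and X.~Sala-i-Martin.
A note on the time-elimination method for solving recursive dynamic economic models.
NBER Technical Working Paper 116, 1991.

\bibitem{Smith}
H.~L. Smith.
\emph{Monotone Dynamical Systems}.
American Mathematical Society, 1995.

\bibitem{Sontag}
E.~D. Sontag.
A note on bistability of a two-gene competitive system.
arXiv:2609.27270, 2026.

\end{thebibliography}

\end{document}
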